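# A short proof that the QAP-R₃ bound dominates the eigenspace bound for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, Sotirov and Truetsch introduced the eigenspace relaxation of the quadratic assignment problem with symmetric data matrices. Their main theorem states that the QAP-R₃ bound is always at least as strong. We give a short proof, starting from the definitions and Birkhoff's theorem on doubly stochastic matrices. The matrix inequalities of the eigenspace relaxation hold because the matrices involved are Gram matrices. All other constraints follow together by convexity, since a solution of QAP-R₃ is, one row at a time, an average of permutations. The argument also covers the sum-matrix splitting bound of Peng et al.

**Keywords:** quadratic assignment problem, semidefinite programming, eigenspace relaxation.

**AMS subject classification:** 90C22, 90C27

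## Introduction

Given real symmetric $n\times n$ matrices $A$ and $B$, the quadratic assignment problem (QAP) asks for

$$\min_{X\in\Pi_n}\operatorname{tr}(AXBX^\top),$$

where $\Pi_n$ consists of the permutation matrices of order $n$.

A strong semidefinite programming (SDP) relaxation of this problem, known as QAP-R₃, goes back to Zhao, Karisch, Rendl and Wolkowicz [9]. Its matrix variable has order $n^2$, which has motivated a search for smaller models. Two of these are the sum-matrix splitting relaxation (SDRMS-sum) of Peng, Zhu, Luo and Toh [7] and the eigenspace relaxation of De Klerk, Sotirov and Truetsch [3].

According to [3, Theorem 2.1], the QAP-R₃ bound dominates the eigenspace bound. The argument in [3], the only one known to us, builds a candidate solution of the smaller program and checks its constraints by separate block matrix calculations. It relies on a structure theorem of Povh and Rendl [8], and leaves two of the checks to the reader. We keep the same candidate and simplify the verification:

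- One convexity argument replaces the separate calculations for all linear and second order cone constraints.
- The matrix inequalities are read off from a Gram representation, without Hadamard products or Schur complements.
- The structure theorem of [8] is not assumed. A few lines about the same Gram vectors supply what is needed.

The proof also repairs a step in [3]; see Remark 2.3. All references to [3] concern the version of June 21, 2013, which we have not compared with the journal text.

Both of our tools have been used before. Arrays of Gram vectors with a common row and column sum occur in work on graph isomorphism by Mehta and Aurora [6, Lemma 5]. See also Mančinska, Roberson and Varvitsiotis [5, Lemma 3.2], who study the map called $\Phi$ below. Conditioning on the position of the 1 in a single row or column is an idea from disjunctive programming. Hof and Walter [4, Theorem 8] use it to show that the linear program of Adams and Johnson [1] dominates a class of compact linearizations of the QAP, and theirs is the closest argument to ours. What we add is the observation that the eigenspace relaxation splits into two parts, each settled at once by one of these tools.

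## 1 Semidefinite programming relaxations of the QAP

We write $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, $J=ee^\top$ and $E_{ii}=e_ie_i^\top$. The vector $\mathcal L_2(M)$ lists the Euclidean norms of the rows of $M$. All indices run over $1,\dots,n$.

### 1.1 The QAP-R₃ relaxation

As in [3], we take QAP-R₃ in the form given by Povh and Rendl [8]. It minimizes $\operatorname{tr}([B\otimes A]\Upsilon)$ over symmetric matrices $\Upsilon$ of order $n^2$, subject to $\Upsilon\succeq0$, $\Upsilon\ge0$ and

$$\operatorname{tr}([I\otimes E_{ii}]\Upsilon)=\operatorname{tr}([E_{ii}\otimes I]\Upsilon)=1\quad\text{for all }i,\tag{1}$$

$$\operatorname{tr}([J\otimes J]\Upsilon)=n^2,\tag{2}$$

$$\operatorname{tr}([I\otimes(J-I)+(J-I)\otimes I]\Upsilon)=0.\tag{3}$$

We partition $\Upsilon$ into $n\times n$ blocks $\Upsilon^{(ij)}$. The entry $\Upsilon^{(ij)}_{ab}$ stands for the product $X_{ai}X_{bj}$.

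### 1.2 The eigenspace relaxation

Fix any decomposition $B=\sum_k\lambda_kq^{(k)}q^{(k)\top}$ with $q^{(1)},\dots,q^{(n)}$ orthonormal. Let $\ell,h\in\mathbb R^n$ satisfy $\ell_i\le B_{ij}\le h_i$ whenever $j\ne i$. This covers the choice in [3], namely the row minima of $B+\|B\|I$ and the row maxima of $B-\|B\|I$.

The eigenspace relaxation minimizes $\operatorname{tr}(AY)$ over $X\in\mathbb R^{n\times n}$ and symmetric $n\times n$ matrices $Y,Q^{(1)},\dots,Q^{(n)}$, subject to

$$\begin{bmatrix}Q^{(k)}&Xq^{(k)}\\ (Xq^{(k)})^\top&1\end{bmatrix}\succeq0\quad\text{for all }k,\tag{4}$$

$$Xe=X^\top e=e,\qquad X\ge0,\tag{5}$$

$$\sum_kQ^{(k)}=I,\qquad\sum_k\lambda_kQ^{(k)}=Y,\tag{6}$$

$$\operatorname{diag}(Q^{(k)})=X\operatorname{diag}(q^{(k)}q^{(k)\top}),\qquad Q^{(k)}e=Xq^{(k)}q^{(k)\top}e\quad\text{for all }k,\tag{7}$$

$$\mathcal L_2(Y)\le X\mathcal L_2(B),\qquad(X\ell)_a\le Y_{ab}\le(Xh)_a\quad\text{for all }a\ne b.\tag{8}$$

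We need two features of (5)–(8).

First, they are *valid*: for every $P\in\Pi_n$ they hold at

$$X=P,\qquad Y=PBP^\top,\qquad Q^{(k)}=Pq^{(k)}q^{(k)\top}P^\top.\tag{9}$$

This is clear for (5) and (6). For (7) and (8), note that if $P_{ai}=1$, then row $a$ of $PMP^\top$ is a rearrangement of row $i$ of $M$, with $M_{ii}$ in the diagonal position.

Second, each scalar equation or inequality in (5)–(8) is a *row constraint*. By this we mean a convex condition that involves only $X$ and, for a single index $a$, the $a$th rows of the other matrix variables. Indeed, all of them are linear except $\mathcal L_2(Y)_a\le(X\mathcal L_2(B))_a$, which bounds the norm of row $a$ of $Y$ by a linear function of $X$.

### 1.3 The sum-matrix splitting relaxation

This relaxation is used only in Theorem 2.4. Write $B=B_1-B_2$, where $B_1=ue^\top+eu^\top+\operatorname{Diag}(d)$ and $B_2\succeq0$, and put $B_s=B_1+B_2$. The *minimal trace* splittings are those that minimize $\operatorname{tr}B_1$.

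The SDRMS-sum relaxation, as described in [3], minimizes $\operatorname{tr}(AY)$ over $X$ and symmetric $Y,Y_2,Y_s$, subject to (5) and

$$Y_2\succeq XB_2X^\top,\qquad\operatorname{diag}(Y_2)=X\operatorname{diag}(B_2),\qquad Y_2e=XB_2e,$$

$$Y+Y_2=Y_s-Y_2=Xue^\top+eu^\top X^\top+\operatorname{Diag}(Xd).$$

It also imposes (8) and its analogues for the pairs $(Y_2,B_2)$ and $(Y_s,B_s)$.

Apart from the matrix inequality, these are again row constraints. As above, they hold at $(X,Y,Y_2,Y_s)=(P,PBP^\top,PB_2P^\top,PB_sP^\top)$ for every $P\in\Pi_n$.

## 2 Relations between the SDP bounds

We use Birkhoff's theorem [2] in the following form: a nonnegative square matrix whose rows and columns all sum to $c$ is a nonnegative combination of permutation matrices, with total weight $c$.

For $\Upsilon$ feasible in QAP-R₃, define a matrix $X$ and a linear map $\Phi$ on $n\times n$ matrices by

$$X_{ai}=\Upsilon^{(ii)}_{aa},\qquad\Phi(M)=\sum_{i,j}M_{ij}\Upsilon^{(ij)}.$$

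**Lemma 2.1.** *Let $\Upsilon$ be feasible for QAP-R₃.*

*(i) For every $q\in\mathbb R^n$, the matrix $\begin{bmatrix}\Phi(qq^\top)&Xq\\ (Xq)^\top&1\end{bmatrix}$ is positive semidefinite.*

*(ii) For every index $a$ there is a random permutation matrix $P$ such that $X=\mathbb E[P]$ and, for all $M$, the matrices $\Phi(M)$ and $\mathbb E[PMP^\top]$ have the same row $a$.*

*Proof.* Since $\Upsilon\succeq0$, there is an $n\times n$ array of vectors $v_{ai}$ with $\Upsilon^{(ij)}_{ab}=\langle v_{ai},v_{bj}\rangle$. By (3) and $\Upsilon\ge0$, the vectors in any row or column of the array are pairwise orthogonal. By (1), their sum is therefore a unit vector.

The vector $w=\frac1n\sum_{a,i}v_{ai}$ is the mean of the $n$ row sums, and also of the $n$ column sums. It has norm 1 by (2). A mean of unit vectors has norm 1 only if they all coincide, so *every row and every column of the array sums to $w$*. In particular,

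$$\langle v_{ai},w\rangle=\|v_{ai}\|^2=X_{ai}.$$

(i) The matrix in question is the Gram matrix of $\sum_iq_iv_{1i},\ \dots,\ \sum_iq_iv_{ni},\ w$.

(ii) Fix $a$. For each $i$, the matrix $D^{(i)}=(\langle v_{ai},v_{bj}\rangle)_{b,j}$ is nonnegative, and its rows and columns sum to $\langle v_{ai},w\rangle=X_{ai}$. Birkhoff's theorem gives $D^{(i)}=\sum_{P\in\Pi_n}\mu_i(P)P$, with nonnegative weights of total $X_{ai}$. The $(a,i)$ entry of $D^{(i)}$ also equals $X_{ai}$, so $\mu_i(P)>0$ forces $P_{ai}=1$.

Draw $P$ from $\mu=\sum_i\mu_i$, which has total weight $\sum_iX_{ai}=1$. A permutation matrix has only one 1 in row $a$, so $\mu(P)P_{ai}=\mu_i(P)$. Hence

$$\mathbb E[P_{ai}P_{bj}]=D^{(i)}_{bj}=\Upsilon^{(ij)}_{ab}\quad\text{for all }b,i,j.\tag{10}$$

Summing (10) over $i$ gives $\mathbb E[P_{bj}]=\langle w,v_{bj}\rangle=X_{bj}$. Multiplying (10) by $M_{ij}$ and summing over $i,j$ gives $\mathbb E[PMP^\top]_{ab}=\Phi(M)_{ab}$. $\square$

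The distribution in (ii) may depend on $a$. This does no harm, because a row constraint involves only one value of $a$.

**Theorem 2.2** ([3, Theorem 2.1]). *For all real symmetric $A$ and $B$, the QAP-R₃ bound is at least the eigenspace bound.*

*Proof.* Given a feasible $\Upsilon$, take $X$ as above, $Y=\Phi(B)$ and $Q^{(k)}=\Phi(q^{(k)}q^{(k)\top})$. The matrices $Y$ and $Q^{(k)}$ are symmetric because $\Upsilon$ is, and the objective values agree:

$$\operatorname{tr}(AY)=\sum_{a,b,i,j}A_{ab}B_{ij}\Upsilon^{(ij)}_{ab}=\operatorname{tr}([B\otimes A]\Upsilon).$$

Lemma 2.1(i) gives (4). Every other constraint is a valid row constraint. By Lemma 2.1(ii), the entries it involves are jointly an average of their values at the points (9), so it holds by convexity. $\square$

**Remark 2.3.** To verify the norm constraint in (8), the proof in [3] derives

$$\mathcal L_2(Y)_a^2\le\sum_{j,s}\mathcal L_2(B)_j\,\mathcal L_2(B)_s\;e_a^\top\Big(\sum_i\Upsilon^{(ij)}\Big)\Big(\sum_r\Upsilon^{(sr)}\Big)e_a$$

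and equates the right-hand side with $(X\mathcal L_2(B))_a^2$. That equality fails in general. At the identity permutation, where $\Upsilon^{(ij)}=e_ie_j^\top$, the two quantities are $\sum_j\mathcal L_2(B)_j^2$ and $\mathcal L_2(B)_a^2$. The proof above shows that the constraint holds nonetheless.

The same lemma yields the companion result of [3]. We prove its strictness assertion by an exact example.

**Theorem 2.4** ([3, Theorem 2.2]). *For all real symmetric $A,B$ and every splitting as in Section 1.3, the QAP-R₃ bound is at least the SDRMS-sum bound. There is an instance with a minimal trace splitting for which the inequality is strict.*

*Proof.* Given a feasible $\Upsilon$, take $X$ as above, $Y=\Phi(B)$, $Y_2=\Phi(B_2)$ and $Y_s=\Phi(B_s)$. The objective and the row constraints are handled as in Theorem 2.2. Lemma 2.1(i) gives $\Phi(qq^\top)\succeq Xqq^\top X^\top$ by a Schur complement. Since $B_2$ is a sum of matrices $qq^\top$, we obtain $Y_2\succeq XB_2X^\top$.

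For strictness, let $f=(1,1,1,-1,-1,-1)^\top$ and $A=B=\frac12(J+ff^\top)-I$, the adjacency matrix of two disjoint triangles. The splitting $B_1=2I$, $B_2=2I-B$ has minimal trace. Indeed, $T=\frac16(J+5ff^\top)\succeq0$ satisfies $Te=\operatorname{diag}(T)=e$, so every splitting has

$$\operatorname{tr}B_1=\operatorname{tr}(TB_1)\ge\operatorname{tr}(TB)=12.$$

Put $X=J/6$, $Y=\frac23(J-I-B)$, $Y_2=2I-Y$ and $Y_s=4I-Y$. The matrix $Y$ has zero diagonal, entries in $[0,1]$, row sums 2 and squared row norms $\frac43\le2$. Moreover, $Y_2\succeq0=XB_2X^\top$ by diagonal dominance. This point is therefore feasible for SDRMS-sum, and its value is 0.

On the other hand, let $\Upsilon$ be feasible for QAP-R₃. By Lemma 2.1, $\Phi(B)$ has zero diagonal and row sums 2, and $\Phi(B)+I=\Phi(B+I)\succeq0$. The value of $\Upsilon$ is thus

$$\tfrac12\big(12+f^\top\Phi(B)f\big)\ge\tfrac12(12-6)=3.\qquad\square$$

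## 3 Concluding remarks

The proof of Theorem 2.2 uses nothing about (5)–(8) except that they are valid row constraints. The theorem therefore remains true when any further valid row constraints are added, for instance bounds on other $p$-norms of the rows of $Y$. A valid convex cut can raise the eigenspace bound above the QAP-R₃ bound only if it couples different rows of $Y,Q^{(1)},\dots,Q^{(n)}$.
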